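# THE TRUTH-IS-SOMEWHERE-IN-BETWEEN EFFECT IS UNAVOIDABLE IN LARGE SOCIAL LEARNING MODELS OF BOUNDED RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider log-linear social learning over a weak graph with two sending sub-networks, each of which promotes a hypothesis by drawing its data from the corresponding likelihoods. A receiving agent may then reject both promoted hypotheses. We ask whether the likelihoods can be designed so that this never happens. Assume that the Kullback-Leibler divergences between distinct hypotheses are positive and finite, and that for each sender they form a matrix of rank at most $r$. For exponential families of dimension $d$ one can take $r=d+2$. We prove that with more than $(3r)^{50r}$ hypotheses, some pair of promoted hypotheses is rejected exponentially fast for an open interval of influence weights. The senders may use different likelihoods, and the divergences may be arbitrarily asymmetric. Models with $2^{r-1}$ hypotheses can avoid the effect, so the bound is sharp up to a factor of order $\ln r$ in the exponent.

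***Index Terms*—** Social learning, weakly-connected networks, Kullback-Leibler divergence, Danzer-Grünbaum theorem.

## 1. INTRODUCTION

In non-Bayesian social learning, agents alternate between processing private data and pooling the beliefs of their neighbors [1–3]. Over a *weakly-connected* graph, some sub-networks send information without receiving any, and they determine what the other agents come to believe. For linear pooling, under the assumptions of [4, 5], the limiting beliefs of the receiving agents are supported on the hypotheses of the senders.

Matta, Santos and Sayed [6] found that pooling *log*-beliefs behaves differently. An agent who hears one group predict a win and another predict a loss may become certain of a draw. They called this the *truth-is-somewhere-in-between* effect, and it is worked out for three Gaussian hypotheses in [7]. These examples show that the effect can occur. They leave open whether it could be removed by a better choice of likelihoods. This work addresses the following question: *how many hypotheses can a model contain if two senders are never to produce a third opinion?*

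When both senders use the same Gaussian shift family in $\mathbb R^d$, the question turns out to be a classical one in disguise. The effect is absent exactly when no three means form an obtuse angle, and Danzer and Grünbaum [8], answering Erdős, showed that this allows at most $2^d$ points. Their proof, like its extension in [9], packs shrunken copies of a convex hull. It works here because the two promoted hypotheses always tie at the *midpoint* between the senders. For general likelihoods the tie can be arbitrarily close to either sender, and the packing argument gives no bound. The decision regions are still convex [10], but convexity alone does not help, since arbitrarily many convex polytopes in $\mathbb R^3$ can touch pairwise [11].

The main contribution of this work is a bound that depends only on the rank of the senders' divergence matrices. If the divergences between distinct hypotheses are positive and finite and both ranks are at most $r$, then the effect occurs in every model with more than $(3r)^{50r}$ hypotheses. This covers all exponential families and all finite alphabets, and the senders may observe different kinds of data. To our knowledge, no bound in terms of the rank or dimension alone was previously available in this generality. The proof, given in Sec. 2, replaces volume by a rank argument. Lower bounds and a consequence for convex sets appear in Sec. 3, and Sec. 4 illustrates the limits of the result.

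## 2. MAIN RESULT

Let $\Theta$ be a set of $H\ge2$ hypotheses. Agent $k$ observes data $\boldsymbol\xi_{k,i}\sim f_k$, independent over time $i$, and has likelihoods $L_k(\cdot|\theta)$. These distributions share a common support, and $D[f_k\|L_k(\cdot|\theta)]<\infty$, where $D$ is the Kullback-Leibler (KL) divergence. Starting from positive beliefs, the agents run

$$\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}(\theta)L_k(\boldsymbol\xi_{k,i}|\theta),\qquad \boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell}\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k}},\tag{1}$$

where $A=[a_{\ell k}]$ is left-stochastic. There are two *sending* sub-networks $\mathcal N_1,\mathcal N_2$. Each receives nothing from outside and has a primitive combination matrix, with Perron vector $p^{(j)}$. All other agents are *receiving* agents, reachable from at least one sender. Then $A^n$ converges to a matrix $A^\bullet$, and by [6, Lemma 1] (see also [7]),

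$$\lim_{i\to\infty}\frac1i\ln\frac{\boldsymbol\mu_{k,i}(\theta)}{\boldsymbol\mu_{k,i}(\theta')}\overset{\text{a.s.}}{=}\mathscr D_k(\theta')-\mathscr D_k(\theta),\qquad \mathscr D_k(\theta)\triangleq\sum_\ell a^\bullet_{\ell k}D[f_\ell\|L_\ell(\cdot|\theta)].\tag{2}$$

We say that sender $j$ *promotes* $\alpha$ if $f_\ell=L_\ell(\cdot|\alpha)$ for all $\ell\in\mathcal N_j$. Its *divergence matrix* is

$$\delta_j(\alpha,\theta)\triangleq\sum_{\ell\in\mathcal N_j}p^{(j)}_\ell D[L_\ell(\cdot|\alpha)\|L_\ell(\cdot|\theta)].\tag{3}$$

Throughout, we assume that $0<\delta_j(\alpha,\theta)<\infty$ for $\alpha\ne\theta$. If the senders promote $\alpha$ and $\beta$, respectively, then at a receiving agent

$$\boxed{\mathscr D_k(\theta)=w\,\delta_1(\alpha,\theta)+(1-w)\,\delta_2(\beta,\theta)}\tag{4}$$

where $w=\sum_{\ell\in\mathcal N_1}a^\bullet_{\ell k}$ is the *influence* of the first sender. Every $w\in(0,1)$ is attained by an agent who listens directly to both senders with suitable weights.

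An ordered pair $(\alpha,\beta)$, with $\alpha\neq\beta$, *induces a compromise* if $\mathscr D_k(\theta)<\min\{\mathscr D_k(\alpha),\mathscr D_k(\beta)\}$ for some $\theta$ and some $w\in(0,1)$. This inequality then holds on an open interval of values of $w$. On that interval, (2) shows that the beliefs in both $\alpha$ and $\beta$ vanish exponentially fast. We call the model *immune* if no pair induces a compromise.

**Lemma 1.** *The model is immune if, and only if, for all $\alpha\ne\beta$ and all $\theta$,*

$$\boxed{\frac{\delta_1(\alpha,\theta)}{\delta_1(\alpha,\beta)}+\frac{\delta_2(\beta,\theta)}{\delta_2(\beta,\alpha)}\ge1}\tag{5}$$

*Proof.* Call the two ratios $\rho_1$ and $\rho_2$. By (4), $\mathscr D_k(\theta)=\rho_1\mathscr D_k(\beta)+\rho_2\mathscr D_k(\alpha)$. If $\rho_1+\rho_2\ge1$, this is at least $\min\{\mathscr D_k(\alpha),\mathscr D_k(\beta)\}$. Otherwise, a compromise occurs at the $w\in(0,1)$ for which $\mathscr D_k(\alpha)=\mathscr D_k(\beta)$. $\square$

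Suppose now that both divergence matrices have rank at most $r$. Necessarily $r\ge2$, since their $2\times2$ principal submatrices are nonsingular. Write $\delta_j(\alpha,\theta)=\langle x^j_\alpha,v^j_\theta\rangle$ with vectors in $\mathbb R^r$. For $\alpha\ne\alpha'$, introduce the linear form $\nu^j_{\alpha\alpha'}(x)\triangleq\langle x,v^j_{\alpha'}-v^j_\alpha\rangle$. It satisfies

$$\nu^j_{\alpha\alpha'}=-\nu^j_{\alpha'\alpha},\qquad \nu^j_{\alpha\alpha'}(x^j_\alpha)=\delta_j(\alpha,\alpha')>0.\tag{6}$$

A *$j$-probe* is a triple $(\alpha,\alpha',y)$ with $\alpha\ne\alpha'$ and $y\in\mathbb R^r$. It is *safe* for a pair of distinct hypotheses $\{\beta,\beta'\}$ if the form $\phi=\nu^j_{\beta\beta'}$ satisfies

$$\phi(x^j_\alpha)\,\phi(x^j_{\alpha'})\ge0,\qquad |\phi(y)|\le\min\left\{\frac{|\phi(x^j_\alpha)|}{\delta_j(\alpha,\alpha')},\frac{|\phi(x^j_{\alpha'})|}{\delta_j(\alpha',\alpha)}\right\}.\tag{7}$$

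Safety is unaffected by exchanging $\alpha$ with $\alpha'$, or $\beta$ with $\beta'$. The *coupling* of a 1-probe $P=(\alpha,\alpha',y)$ and a 2-probe $Q=(\beta,\beta',z)$ is

$$[P,Q]\triangleq\nu^1_{\beta\beta'}(y)\,\nu^2_{\alpha\alpha'}(z).\tag{8}$$

Our plan is to show that immunity forces small couplings between mutually safe probes, whereas a large $H$ supplies many large couplings. Together, these facts will produce a diagonally dominant matrix that is too large for its rank.

**Lemma 2.** *In an immune model, if $P$ is safe for $\{\beta,\beta'\}$ and $Q$ is safe for $\{\alpha,\alpha'\}$, then $|[P,Q]|\le1$.*

*Proof.* We may assume that $[P,Q]\ne0$. By (7), the form $\nu^1_{\beta\beta'}$ then has the same nonzero sign at $x^1_\alpha$ and $x^1_{\alpha'}$. Exchanging $\beta$ and $\beta'$ if needed, we make this sign negative. Likewise, we make $\nu^2_{\alpha\alpha'}$ negative at $x^2_\beta$ and $x^2_{\beta'}$. By (6), $\alpha\ne\beta$. Applying (5) with $\theta=\beta'$ and then with $\theta=\alpha'$ gives

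$$|\nu^1_{\beta\beta'}(x^1_\alpha)|=\delta_1(\alpha,\beta)-\delta_1(\alpha,\beta')\le\delta_2(\beta,\beta')\frac{\delta_1(\alpha,\beta)}{\delta_2(\beta,\alpha)},$$

$$|\nu^2_{\alpha\alpha'}(x^2_\beta)|=\delta_2(\beta,\alpha)-\delta_2(\beta,\alpha')\le\delta_1(\alpha,\alpha')\frac{\delta_2(\beta,\alpha)}{\delta_1(\alpha,\beta)}.$$

The two fractions cancel upon multiplication:

$$|\nu^1_{\beta\beta'}(x^1_\alpha)|\,|\nu^2_{\alpha\alpha'}(x^2_\beta)|\le\delta_1(\alpha,\alpha')\,\delta_2(\beta,\beta').\tag{9}$$

The claim follows from (9) and the second condition in (7). $\square$

We will repeatedly use a standard fact: $m$ affine functions on $\mathbb R^r$ realize at most $(2m+1)^r$ sign vectors in $\{-,0,+\}^m$. It follows by induction from the recurrence $N(m,r)\le N(m-1,r)+2N(m-1,r-1)$ for the maximal number of sign vectors.

Call $(P,Q)$ a *witness* if $|[P,Q]|>r^2$. The next lemma does not require immunity. Its first step is a conformal decomposition in the spirit of Rockafellar [12].

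**Lemma 3.** *Let $n$ pairs of hypotheses be given, and assume that*

$$H>(2n+2r+1)^{4r}\,(35r^{12})^{2r}.\tag{10}$$

*Then there is a witness whose two probes are safe for all $n$ pairs.*

*Proof. Step 1: a common decomposition.* Fix $j$. Consider the $m=n+r$ forms consisting of the forms $\nu^j$ of the given pairs and the $r$ coordinates. For each nonzero sign vector $\sigma$ that they realize, fix a point $e_\sigma$ realizing it.

Given $x\ne0$ with sign vector $\sigma$, subtract $\lambda e_\sigma$ from it, where

$$\lambda=\min\{\phi(x)/\phi(e_\sigma):\ \phi\text{ is one of the }m\text{ forms},\ \phi(x)\neq0\}>0.$$

Every form keeps its sign or becomes zero, and at least one more form becomes zero. Repeat the operation on the remainder until the remainder is zero. Let $Z_s$ be the common kernel of the forms that vanish at the point processed in round $s$. These subspaces are nonzero and strictly decreasing, so there are at most $r$ rounds. We obtain $x=\sum_s\lambda_se_s$ with $\lambda_s>0$. For each of the $m$ forms, $\phi(e_s)$ is zero or has the sign of $\phi(x)$. Hence

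$$\lambda_s|\phi(e_s)|\le|\phi(x)|.\tag{11}$$

The list $(e_s)$ is determined by $\sigma$ and the flag $(Z_s)$. Indeed, the sign vector in round $s$ is obtained from $\sigma$ by zeroing the forms that vanish on $Z_s$. The flag is in turn determined by an ordered basis of $r$ forms and a set of codimensions in $\{0,\dots,r-1\}$. Thus there are at most $(2m+1)^rm^r2^r\le(2m+1)^{2r}$ possibilities for $\sigma$ and $(e_s)$.

Apply this procedure to the vectors $x^j_\theta$, which are nonzero by (6), for $j=1,2$. By (10), there is a set $\Theta'\subseteq\Theta$ with

$$|\Theta'|>(35r^{12})^{2r}\tag{12}$$

on which, for each $j$, the sign vector and the list are constant. Thus

$$x^j_\theta=\sum_s\lambda^j_s(\theta)\,e^j_s,\qquad \lambda^j_s(\theta)>0,\qquad\theta\in\Theta'.$$

*Step 2: what the absence of a witness implies.* For a pair $\pi=\{\alpha,\alpha'\}\subseteq\Theta'$, put

$$b^j_s(\pi)=\min\left\{\frac{\lambda^j_s(\alpha)}{\delta_j(\alpha,\alpha')},\frac{\lambda^j_s(\alpha')}{\delta_j(\alpha',\alpha)}\right\},\qquad g^j_s(\pi)=|\nu^j_{\alpha\alpha'}(e^j_s)|.$$

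By (11) and the equality of sign vectors, the $j$-probe $(\alpha,\alpha',b^j_s(\pi)e^j_s)$ is safe for the $n$ given pairs. Suppose that the lemma is false. Then, for all pairs $\pi,\pi'\subseteq\Theta'$ and all indices $s,\tau$,

$$b^1_s(\pi)\,g^1_s(\pi')\;b^2_\tau(\pi')\,g^2_\tau(\pi)\le r^2.\tag{13}$$

For a double index $S=(s_1,s_2)$, define

$$\Lambda_S=\lambda^1_{s_1}\lambda^2_{s_2},\qquad B_S=b^1_{s_1}b^2_{s_2},\qquad G_S=g^1_{s_1}g^2_{s_2}.$$

For a second double index $T=(\tau_1,\tau_2)$, let $\Gamma_{ST}=\max_{\pi\subseteq\Theta'} B_S(\pi)G_T(\pi)$, the maximum being over pairs. Multiplying the instances $(\pi,\pi',s_1,\tau_2)$ and $(\pi',\pi,\tau_1,s_2)$ of (13) gives $B_S(\pi)G_T(\pi)B_T(\pi')G_S(\pi')\le r^4$. Therefore

$$\Gamma_{ST}\,\Gamma_{TS}\le r^4.\tag{14}$$

*Step 3: few thresholds separate all of $\Theta'$.* Fix $\pi=\{\alpha,\alpha'\}\subseteq\Theta'$ and omit it from the notation. For the moment, fix and omit $j$ as well. Set

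$$u_s=\frac{\lambda_s(\alpha)g_s}{\delta(\alpha,\alpha')},\qquad u'_s=\frac{\lambda_s(\alpha')g_s}{\delta(\alpha',\alpha)},$$

and let $\epsilon_s$ be the sign of $\nu_{\alpha\alpha'}(e_s)$. By (6), $\sum_s\epsilon_su_s=1$ and $\sum_s\epsilon_su'_s=-1$.

Multiply whichever of the vectors $u,u'$ has the larger sum by a factor in $(0,1]$ that equalizes the sums, and keep the same notation. We now have

$$\sum_s(u_s-u'_s)=0,\qquad\sum_s|u_s-u'_s|\ge1,\qquad\min\{u_s,u'_s\}\le b_sg_s.$$

Consequently, there are indices $s,\tau$ such that

$$u_s-u'_s\ge\frac1{2r},\qquad u'_\tau-u_\tau\ge\frac1{2r},\qquad u'_s\le b_sg_s,\qquad u_\tau\le b_\tau g_\tau.$$

In particular $g_s,g_\tau>0$, so $u_s,u'_s,u_\tau,u'_\tau$ are all positive.

Carry this out for $j=1,2$, and collect the resulting indices into $S$ and $T$. Denote the products over $j$ by $U_S,U'_S,U_T,U'_T$. Then

$$U_S-U'_S\ge\frac1{4r^2},\qquad U'_T-U_T\ge\frac1{4r^2},\qquad U'_S\le B_SG_S,\qquad U_T\le B_TG_T.\tag{15}$$

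Consider the function $R_{ST}(\theta)=\Gamma_{TS}\Lambda_S(\theta)/\Lambda_T(\theta)$ on $\Theta'$. Its definition does not depend on $\pi$. With $\Omega=\Gamma_{TS}G_T/G_S$, we have

$$R_{ST}(\alpha)=\Omega\,\frac{U_S}{U_T},\qquad R_{ST}(\alpha')=\Omega\,\frac{U'_S}{U'_T}.$$

Since $\Gamma_{TS}\ge B_TG_S$, (15) gives $\Omega\ge B_TG_T\ge U_T>0$. Moreover, (14) and (15) give $\Omega U'_S\le\Gamma_{TS}B_SG_T\le r^4$. It follows that

$$R_{ST}(\alpha)-R_{ST}(\alpha')\ge\Omega\,\frac{U_S-U'_S}{U_T}\ge\frac1{4r^2},\qquad R_{ST}(\alpha')\le\frac{r^4}{U'_T}\le4r^6.$$

Hence, for some integer $q$ with $1\le q\le17r^8$,

$$R_{ST}(\alpha')<\frac q{4r^2}\le R_{ST}(\alpha).$$

Now consider the functions $\ln R_{ST}-\ln(q/4r^2)$, for all such $q$ and all $S,T$ with $\Gamma_{TS}>0$. There are at most $17r^{12}$ of them, and they are affine in the at most $2r$ variables $\ln\lambda^j_s$. We have just shown that distinct elements of $\Theta'$ give them distinct sign vectors. Thus $|\Theta'|\le(34r^{12}+1)^{2r}$, contradicting (12). $\square$

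It remains to find many witnesses that are safe for *one another*. For this we borrow the sampling and duality argument behind $\varepsilon$-nets and spanning trees of low crossing number [13, 14]. The final rank count is the one used for fooling sets in [15].

**Theorem 1 (Unavoidable compromise).** *Assume that $\delta_1$ and $\delta_2$ have positive, finite off-diagonal entries and rank at most $r$. If*

$$\boxed{H>(3r)^{50r}}\tag{16}$$

*then there are distinct hypotheses $\alpha,\beta$ and a nonempty open interval $I\subset(0,1)$ with the following property. When the senders promote $\alpha$ and $\beta$, every receiving agent $k$ with influence $w\in I$ satisfies*

$$\boxed{\lim_{i\to\infty}\frac1i\ln\big[\boldsymbol\mu_{k,i}(\alpha)+\boldsymbol\mu_{k,i}(\beta)\big]<0\quad\text{a.s.}}\tag{17}$$

*Proof.* By (2), it suffices to show that the model is not immune. Suppose that it is, and set

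$$M=r^2+1,\qquad\eta=\frac1{2M^2},\qquad n=\lceil16rM^2\ln H\rceil.$$

We first check (10). Let $h=H^{1/r}>(3r)^{50}$. Since $M\le5r^2/4$, we have $2n+2r+1\le51r^6\ln h$. Using $\ln h\le100h^{1/100}$, the $r$-th root of the right-hand side of (10) is at most

$$51^4\,35^2\,r^{48}(\ln h)^4<10^{18}r^{48}h^{0.04}<(3r)^{48}h^{0.04}<h.$$

Thus Lemma 3 applies to every list of $n$ pairs.

For a witness $W$, let $X(W)$ be the set of pairs for which at least one of its probes is unsafe. The unsafe pairs of a $j$-probe $(\alpha,\alpha',y)$ are determined by $(\alpha,\alpha')$ and the signs of at most $H^2$ affine functions of $y$. This leaves at most $H^2(2H^2+1)^r\le H^{4r}$ possibilities for each probe. Hence there are at most $H^{8r}$ distinct sets $X(W)$.

Take any probability distribution on pairs. We claim that some $X(W)$ has probability at most $\eta$. Otherwise, $n$ independently drawn pairs would miss any fixed $X(W)$ with probability less than $e^{-\eta n}\le H^{-8r}$. By the union bound, some list of $n$ pairs would meet every $X(W)$, contrary to Lemma 3.

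The minimax theorem for finite games now yields a finitely supported distribution on witnesses under which each fixed pair belongs to $X(W)$ with probability at most $\eta$. Draw $M$ independent witnesses $W_i=(P_i,Q_i)$ from it, and write

$$P_i=(\alpha_i,\alpha'_i,y_i),\qquad Q_i=(\beta_i,\beta'_i,z_i).$$

The probability that $\{\alpha_i,\alpha_i'\}$ or $\{\beta_i,\beta_i'\}$ belongs to $X(W_l)$ for some $i\ne l$ is at most $2M(M-1)\eta<1$. Fix an outcome in which this does not happen, and form the $M\times M$ matrix

$$C_{il}=[P_i,Q_l]=\nu^1_{\beta_l\beta'_l}(y_i)\;\nu^2_{\alpha_i\alpha'_i}(z_l).$$

Lemma 2 gives $|C_{il}|\le1$ for $i\ne l$, while $|C_{ii}|>r^2=M-1$. So $C$ is strictly diagonally dominant and has rank $r^2+1$. But $C$ is the entrywise product of two matrices of rank at most $r$, so its rank is at most $r^2$. This is a contradiction. $\square$

We remark that the interval $I$ depends on the model and need not contain $1/2$. Whenever $w\in I$ and $\mathscr D_k$ has a unique minimizer, the belief of agent $k$ collapses onto a hypothesis that neither sender promotes.

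The effect is also not confined to exceptional pairs. Theorem 1 applies to every subset of $\Theta$ satisfying (16). By Turán's theorem, at least $\frac H2\big(H(3r)^{-50r}-1\big)$ unordered pairs therefore induce a compromise in one of their two orders.

## 3. LIKELIHOODS OF FINITE DIMENSION

We now relate the rank to the statistical model. Fix $\theta_0\in\Theta$, and consider the weighted log-likelihood ratios of sender $j$,

$$\Phi_\theta=\sum_{\ell\in\mathcal N_j}p_\ell^{(j)}\ln\frac{L_\ell(\xi_\ell|\theta_0)}{L_\ell(\xi_\ell|\theta)},\qquad\theta\in\Theta.$$

Say that the sender has *dimension at most $d$* if these functions, together with the constants, span a space of dimension at most $d+1$. This holds when its agents share likelihoods from an exponential family with a $d$-dimensional sufficient statistic, or arbitrary likelihoods on an alphabet of $d+1$ letters. If the agents use different families, one can take for $d$ the sum of their dimensions.

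We have $\delta_j(\alpha,\theta)=\mathbb E_\alpha\Phi_\theta-\mathbb E_\alpha\Phi_\alpha$, where $\mathbb E_\alpha$ denotes expectation when $\alpha$ is promoted. The first term is a matrix of rank at most $d+1$, and the second has rank at most one. Theorem 1 thus gives the following.

**Corollary 1.** *If both senders have dimension at most $d$, an immune model has at most $(3d+6)^{50(d+2)}$ hypotheses.*

Exponential growth in $d$ is necessary. The next statement obtains this by translating two known results on Euclidean point sets.

**Proposition 1.** *Let the senders be single agents with the same likelihoods.*

*i) Among Gaussian likelihoods in $\mathbb R^d$ with identity covariance, the largest immune model has exactly $2^d$ hypotheses.*

*ii) Every minimal $d$-dimensional exponential family whose natural parameter set has nonempty interior contains an immune model with $2^{d-1}+1$ hypotheses.*

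*Proof.* i) For means $m_\theta$ we have $\delta(\alpha,\theta)=\|m_\alpha-m_\theta\|^2/2$, so (5) reads $\langle m_\alpha-m_\theta,m_\beta-m_\theta\rangle\ge0$. The Danzer-Grünbaum theorem [8] states that a subset of $\mathbb R^d$ with no angle greater than $\pi/2$ has at most $2^d$ points. The vertices of a cube attain this bound.

ii) Gerencsér and Harangi [16] constructed $2^{d-1}+1$ points $m_\theta\in\mathbb R^d$ such that any three form an acute triangle. Let $F$ be the Fisher information at an interior natural parameter $\zeta_0$, and choose the parameters $\zeta_\theta=\zeta_0+\varepsilon F^{-1/2}m_\theta$. A Taylor expansion of the log-partition function gives

$$\delta(\alpha,\theta)=\tfrac12\varepsilon^2\|m_\alpha-m_\theta\|^2+o(\varepsilon^2).$$

For distinct $\alpha,\beta,\theta$, the left-hand side of (5) therefore tends to a limit greater than one as $\varepsilon\to0$. For $\theta\in\{\alpha,\beta\}$ it equals one. $\square$

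For the cube $\{\pm1\}^d$ we have $\delta(\alpha,\theta)=d-\langle m_\alpha,m_\theta\rangle$, which has rank at most $d+1$. Hence the largest size $H^\star(r)$ of an immune model whose divergence matrices have rank at most $r$ satisfies

$$\boxed{2^{r-1}\le H^\star(r)\le(3r)^{50r}}\tag{18}$$

We have not optimized the constants, and we do not know whether the factor $\ln r$ in the exponent can be removed.

These bounds also give the cost of avoiding the effect with discrete data. For two single-agent senders and large $H$, an immune model needs an alphabet whose size is at least of order $\ln H/\ln\ln H$. An alphabet of $\lceil\log_2H\rceil+2$ letters suffices.

Finally, the argument yields a purely geometric statement. It shows that the arbitrarily large families of touching polytopes in [11] become impossible once the contacts must lie on segments between fixed interior points.

**Corollary 2.** *Let $K_1,\dots,K_H\subset\mathbb R^d$ be closed convex sets with pairwise disjoint interiors, and let $c_\alpha$ be an interior point of $K_\alpha$. If $[c_\alpha,c_\beta]\subseteq K_\alpha\cup K_\beta$ for all $\alpha,\beta$, then $H\le(3d+3)^{50(d+1)}$.*

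*Proof.* Take $r=d+1$ and $x_\alpha=(c_\alpha,1)$. For each pair, choose a nonzero linear form $\nu_{\alpha\alpha'}=-\nu_{\alpha'\alpha}$ that is nonnegative on $K_\alpha\times\{1\}$ and nonpositive on $K_{\alpha'}\times\{1\}$. Put $\delta(\alpha,\alpha')=\nu_{\alpha\alpha'}(x_\alpha)>0$, and use these objects for both values of $j$.

The contradiction in the proof of Theorem 1 uses only (6), together with (9) for $\alpha\neq\beta$ when both forms in (9) take negative values. To verify (9), note that the connected segment $[c_\alpha,c_\beta]$ contains a point $wc_\alpha+(1-w)c_\beta$ of $K_\alpha\cap K_\beta$, necessarily with $0<w<1$. Both $\nu_{\alpha\alpha'}$ and $\nu_{\beta\beta'}$ are nonnegative at $wx_\alpha+(1-w)x_\beta$. Hence

$$(1-w)|\nu_{\alpha\alpha'}(x_\beta)|\le w\,\delta(\alpha,\alpha'),\qquad w|\nu_{\beta\beta'}(x_\alpha)|\le(1-w)\,\delta(\beta,\beta').$$

Multiplying these inequalities gives (9). $\square$

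## 4. ILLUSTRATIVE EXAMPLES

In all three examples the senders are single agents.

*Different likelihoods can exceed the Gaussian bound.* With a common scalar Gaussian shift family, as in the examples of [6, 7], Proposition 1 shows that three hypotheses already force a compromise. Now keep unit variances, but assign to hypotheses $1,2,3$ the means $(0,-1,1)$ at the first sender and $(-1,0,1)$ at the second. For the pairs

$$(\alpha,\beta)=(1,2),\ (2,1),\ (1,3),\ (3,1),\ (2,3),\ (3,2),$$

with $\theta$ the remaining hypothesis, the left-hand side of (5) equals $2,\ 8,\ 5/4,\ 17/4,\ 17/4,\ 5/4$, respectively. This model is immune, so the bound $2^d$ does not extend to heterogeneous senders.

*The rank cannot be replaced by the number of parameters.* Let both senders use unit-scale Cauchy likelihoods with locations $m_\theta$. By [17],

$$\delta(\alpha,\theta)=\ln\left(1+\frac{(m_\alpha-m_\theta)^2}{4}\right).$$

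Since $\delta$ is symmetric, (5) reduces to the triangle inequality. If $ss'\ge8$, then

$$1+\frac{(s+s')^2}4\le\left(1+\frac{s^2}4\right)\left(1+\frac{s'^2}4\right).$$

Thus any number of locations spaced at least $2\sqrt2$ apart form an immune model. Replacing Gaussian noise by Cauchy noise removes the effect entirely for well-separated hypotheses, even though they are ordered along a line.

*A fourth opinion cannot be forced.* On the alphabet $\mathbb Z_m$, let both senders use

$$L(\xi|\theta)\propto\exp\{\kappa\cos(2\pi(\xi-\theta)/m)\},\qquad\theta\in\mathbb Z_m,$$

together with a uniform likelihood, labeled $*$. The dimension is at most two for every $m$. For large $\kappa$ we have $\delta(\alpha,\theta)>\ln m\ge\delta(\alpha,*)$ for all distinct $\alpha,\theta\in\mathbb Z_m$. If $\alpha,\beta\in\mathbb Z_m$ are promoted, then $*$ beats every other element of $\mathbb Z_m$. If $\alpha$ and $*$ are promoted, no other hypothesis can win, because $\delta(*,\theta)$ is the same for all $\theta\in\mathbb Z_m$. Hence, however large $m$ is and whatever the receiving network, two senders produce at most three limiting opinions. The single additional opinion guaranteed by Theorem 1 is the most that can be guaranteed in general.
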